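# On a Doubled Lanczos–Galerkin Method for Symmetric Linear Systems with Successive Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study symmetric linear systems whose right-hand sides arrive one at a time and may depend in any way on earlier solutions. Each system is projected onto the stored Krylov subspaces and solved to a relative tolerance $\tau$ by the ordinary Lanczos algorithm. The run is then doubled in length and stored. The matrix is positive definite, or merely nonsingular if residuals are minimized, and arithmetic is exact.

We show that runs needing at least $m$ steps agree, up to step $m$, with the block Lanczos method started from their projected residuals. For every $j$, all but $j-1$ systems then meet at step $m$, to within $(1+\sqrt j)\tau$, the best bound that the block method can guarantee for even one combination of $j$ arbitrary independent right-hand sides. We also obtain error bounds in terms of the eigenvalues, with no assumption on the right-hand sides. The equivalence with block Lanczos asserted by Saad for Parlett's modified algorithm is shown to fail.

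## 1. Introduction

Time stepping and parameter continuation often lead to a sequence of symmetric linear systems

$$A x^{(i)}=b^{(i)},\qquad i=1,2,\dots \tag{1}$$

If $j$ right-hand sides are known together, the block Lanczos method [9] converges at a rate from which $j-1$ extreme eigenvalues have disappeared. It cannot be applied when $b^{(i)}$ depends on the preceding solutions.

Parlett [11] proposed projecting the new system onto the previous Krylov subspace and refining the result by a modified Lanczos algorithm. Saad [12] analysed both stages for two systems. His Proposition 1 bounds the error of the projection, and is useful when the new residual nearly lies in the old subspace. His Proposition 3 asserts that the modified algorithm is equivalent to block Lanczos of dimension 2, so that block convergence would be available sequentially. The abstract of the journal version [13] no longer mentions this assertion, and we will see that it is incorrect.

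Projection followed by an ordinary restart is now known as the seed method [15]. Chan and Wan [3] explained its fast convergence by bounds that depend on how well the earlier subspaces approximate extreme eigenvectors. The bounds for augmented and deflated conjugate gradients [5, 14] likewise depend on the stored subspace. Abdel-Rehim, Morgan and Wilcox [1] found experimentally that it pays to run the first seed past convergence, and theirs is the algorithmic idea closest to ours. Chen, Huber, Lin and Zaid [4] proved deflated rates with high probability for a block method augmented by Gaussian vectors.

Our purpose is to obtain block convergence deterministically, for any number of arbitrary successive right-hand sides. It is enough to double each run and to project onto the sum of the stored subspaces. Suppose, for example, that all but $s$ eigenvalues lie in a positive interval. Then after the projection and $m$ Lanczos steps, all but $s$ systems obey the Chebyshev bound of that interval, with constant one, plus $(1+\sqrt{s+1})\tau$. Neither the number of exceptions nor the Chebyshev term can be reduced.

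Section 2 recalls the algorithms and gives the counterexample. Section 3 proves the equivalence and the main error bound. Section 4 gives finer spectral bounds and examines their sharpness. Section 5 deals with storage and cost.

## 2. The Lanczos and block Lanczos algorithms

Let $A$ be real, symmetric, nonsingular and of order $N$. We write $(x,y)$ and $|x|$ for the Euclidean inner product and norm. Two cases are treated together:

- **Galerkin case:** $A$ is positive definite and $\langle x,y\rangle=(Ax,y)$.
- **Minimum residual case** [10]: $A$ may be indefinite and $\langle x,y\rangle=(Ax,Ay)$.

Unless stated otherwise, orthogonality, distance and the norm $\|\cdot\|$ refer to $\langle\cdot,\cdot\rangle$. The norm of an error is thus the $A^{-1}$-norm of the residual in the first case and its Euclidean norm in the second. In both cases $A$ is self-adjoint. Its eigenvalues, counted with multiplicity, are $\lambda_1,\dots,\lambda_N$, with orthonormal eigenvectors $\phi_1,\dots,\phi_N$.

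Let a guess have error $e$ and residual $r=Ae$, and put $K_m(r)=\mathrm{span}\{r,Ar,\dots,A^{m-1}r\}$. In $m$ steps the Lanczos method subtracts from $e$ its orthogonal projection onto $K_m(r)$. The new error is the shortest vector $p(A)e$ with $\deg p\le m$ and $p(0)=1$. For a compact set $\Sigma$, put

$$E_m(\Sigma)=\min_{\deg p\le m,\ p(0)=1}\ \max_{\lambda\in\Sigma}|p(\lambda)|,\qquad E_m(\emptyset)=0 .$$

For $0<\lambda_-<\lambda_+$ it is classical that

$$E_m([\lambda_-,\lambda_+])=\frac1{T_m(\gamma)},\qquad \gamma=\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-},$$

where $T_m$ is the Chebyshev polynomial of the first kind.

If the initial errors of several systems span a subspace $X$, the block Lanczos method projects each of them onto $K_m(AX)=AX+\dots+A^mX$. Define

$$\beta_j(m)=\sup_{\dim X=j}\ \min_{0\ne e\in X}\frac{\mathrm{dist}(e,K_m(AX))}{\|e\|}, \tag{2}$$

with $\beta_j(m)=0$ for $j>N$. This is the error reduction that the block method can guarantee, over all blocks of dimension $j$, for its *most favourable* combination of right-hand sides.

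If all but at most $s$ eigenvalues lie in $\Sigma$, then

$$\beta_{s+1}(m)\le E_m(\Sigma). \tag{3}$$

Indeed, a subspace of dimension $s+1$ contains a nonzero vector orthogonal to the exceptional eigenvectors. This is the usual mechanism behind block convergence [9].

The modified Lanczos algorithm [11, 12] starts from the Lanczos vectors $v_1,\dots,v_m$ of the first system and the normalized projected residual $w_1$ of the second. It obtains $w_{t+1}$ by Euclidean orthonormalization of $Aw_t$ against $w_t$, $w_{t-1}$ and $v_m$. Step $p$ is the Galerkin process on the span of $v_1,\dots,v_m,w_1,\dots,w_p$.

**Proposition 1:** *Let $n\ge m\ge3$. There are a symmetric matrix with spectrum in $[2,6]$ and two right-hand sides with the following properties, in the Galerkin case with zero guesses.*

1. *For $p=m$, the modified Lanczos subspace differs from that of $m$ block Lanczos steps started from $v_1,w_1$.*
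2. *For every $p\le n$, the Euclidean error of the modified algorithm on the second system exceeds $1/91$. That of $m$ block steps is at most $1/T_m(2)$.*

**Proof:** Let $J_n$ be the tridiagonal matrix of order $n$ with diagonal entries 4 and off-diagonal entries 1. Take $A=\mathrm{diag}(J_{m+n},J_n)$, with coordinate vectors $f_1,\dots,f_{m+n}$ and $h_1,\dots,h_n$. Take $b^{(1)}=f_1$ and $b^{(2)}=f_{m+1}+h_1$.

Then $v_t=f_t$, and the projection leaves the second guess at zero. Moreover $w_t=(f_{m+t}+h_t)/\sqrt2$, because these vectors satisfy

$$Aw_1=v_m/\sqrt2+4w_1+w_2,\qquad Aw_t=w_{t-1}+4w_t+w_{t+1}\quad(1<t<n).$$

The vector $g=f_{m+1}-h_1$ has zero Euclidean product with $v_1,\dots,v_m,w_1,\dots,w_n$. On the other hand $(A^2w_1,g)=(Aw_1,Ag)=1/\sqrt2$, and $A^2w_1$ lies in the block Krylov subspace. This proves the first assertion.

Put $\alpha_n=(J_n^{-1})_{11}=(J_n^{-1})_{nn}\in[1/4,1/2]$. Eliminating the first $m$ unknowns gives

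$$(x^{(2)},g)=\frac{\alpha_n}{1-\alpha_m\alpha_n}-\alpha_n\ge\frac1{64}.$$

Every modified Lanczos approximation therefore has Euclidean error at least $1/(64\sqrt2)>1/91$. The bound for the block method follows from the Chebyshev bound, since $\|x^{(2)}\|\le1$ and $|\cdot|\le\|\cdot\|$. □

The modified algorithm can thus stagnate for arbitrarily many steps on a matrix with condition number at most 3.

## 3. The doubled Lanczos–Galerkin projection method

We return to the plain restart, which is mentioned and set aside in [12], and lengthen the runs.

**Algorithm:** Choose $0<\tau<1$ and set $S_0=\{0\}$. For $i=1,2,\dots$, given $b^{(i)}$ and a guess $x_0^{(i)}$, do:

1. *Project.* Let $z_i$ be the point of $x_0^{(i)}+S_{i-1}$ nearest to $x^{(i)}$. Put $e_i=x^{(i)}-z_i$ and $r_i=Ae_i$. Choose a positive scale $\rho_i\ge\|e_i\|$.
2. *Solve.* Run the ordinary Lanczos method from $z_i$, and let $e_{i,m}$ be its error after $m$ steps. Accept the approximation at a step $n_i$ with $\|e_{i,n_i}\|\le\tau\rho_i$.
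3. *Double.* Continue to step $2n_i$, or until the Krylov subspace becomes invariant. Set $S_i=S_{i-1}+K_{2n_i}(r_i)$.

The scale $\rho_i$ may be the norm of the error before or after the projection. We will bound the relative errors

$$\epsilon_i(m)=\|e_{i,m}\|/\rho_i\le1 .$$

Nothing is assumed about how the right-hand sides or the guesses are produced.

**Proposition 2:** *Let $I$ be any finite set of systems with $n_i\ge m$. For distinct $i,l\in I$, the subspace $K_m(r_i)$ is orthogonal to $K_m(r_l)$ and to $e_l$. Consequently, $m$ block Lanczos steps started from the $z_i$, $i\in I$, give exactly the approximations reached at step $m$ of the separate runs.*

**Proof:** If $l<i$, then $e_i\perp S_{i-1}\supset K_{2m}(r_l)$. Hence

$$\langle e_i,A^te_l\rangle=0,\qquad 1\le t\le 2m .$$

This relation is symmetric in $i$ and $l$. It gives $\langle A^ae_i,A^be_l\rangle=0$ for $1\le a\le m$ and $0\le b\le m$, which is the first assertion. The projection of $e_l$ onto $\sum_{i\in I}K_m(r_i)$ is therefore its projection onto $K_m(r_l)$. □

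As in [12], the starting block consists of projected residuals, but it may now have any dimension. The equivalence alone does not give an error bound. The remaining errors could be nearly parallel, so that a combination of them is small although each is large. The next lemma will exclude this.

**Lemma 3:** *Let $Y_0\subset Y_1\subset\dots\subset Y_k$ be subspaces, and let $u_1,\dots,u_k$ satisfy*

$$u_i\perp Y_{i-1},\qquad \mathrm{dist}(u_i,Y_i)\le\eta<\epsilon\le\|u_i\| .$$

*(a) For $1\le j\le k$ there is a subspace $C\subset\mathbb R^k$ of dimension $j$ on which*

$$\Big\|\sum_i c_iu_i\Big\|\ge\sigma|c|,\qquad \sigma=\sqrt{\epsilon^2-\eta^2}-\eta\sqrt{\frac k{k-j+1}} .$$

*(b) For every $x$,*

$$\sum_i\frac{\langle x,u_i\rangle^2}{\|u_i\|^2}\le\big(1+\sqrt k\,\eta/\epsilon\big)^2\|x\|^2 .$$

**Proof:** Write $u_i=d_iq_i+g_i$, where $d_iq_i$ is the projection of $u_i$ onto $Y_i$, with $\|q_i\|=1$ and $d_i>0$. Then $\|g_i\|\le\eta$ and $\sqrt{\epsilon^2-\eta^2}\le d_i\le\|u_i\|$. Both $u_i$ and $g_i$ are orthogonal to $Y_{i-1}$, and hence so is $q_i$. The $q_i$ are therefore orthonormal.

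The Gram matrix of the $g_i$ has trace at most $k\eta^2$, so its $j$-th smallest eigenvalue is at most $k\eta^2/(k-j+1)$. Let $C$ be spanned by eigenvectors for its $j$ smallest eigenvalues. The triangle inequality then gives (a).

The square root of the sum in (b) is at most $(\sum_i\langle x,q_i\rangle^2)^{1/2}+\sqrt k\,\eta\|x\|/\epsilon$. Bessel's inequality completes the proof. □

Call a set of $k$ systems *slow at step $m$* if the smallest of their errors $\epsilon_i(m)$, denoted by $\epsilon$, exceeds $\tau$. For such a set we use the following conventions. The systems are numbered $1,\dots,k$ in order of arrival and scaled so that $\rho_i=1$, which changes no subspace. We put

$$u_i=e_{i,m},\qquad \mathcal K=K_m(r_1)+\dots+K_m(r_k).$$

Errors do not increase during a run, so $n_i>m$. By Proposition 2 the sum $\mathcal K$ is orthogonal, and every $u_i$ is orthogonal to $\mathcal K$.

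*Lemma 3 applies to these $u_i$ with $\eta=\tau$.* To see this, let

$$y_l=u_l-e_{l,n_l}\in K_{n_l}(r_l),\qquad Y_i=\mathrm{span}\{y_1,\dots,y_i\}.$$

Then $\mathrm{dist}(u_i,Y_i)\le\tau$. Write $u_i=p(A)e_i$ with $\deg p\le m$. For $l<i$, the vector $p(A)y_l$ lies in $K_{n_l+m}(r_l)\subset K_{2n_l}(r_l)$, which was stored before $e_i$ was formed. Hence $\langle u_i,y_l\rangle=\langle e_i,p(A)y_l\rangle=0$, and so $u_i\perp Y_{i-1}$.

We can now prove the main result.

**Proposition 4:** *Let $m\ge0$ and $1\le j\le k$. In any sequence (1), finite or infinite, all but at most $k-1$ systems satisfy*

$$\epsilon_i(m)\le\beta_j(m)+\Big(1+\sqrt{\frac k{k-j+1}}\Big)\tau . \tag{4}$$

**Proof:** Suppose that $k$ systems violate (4). They form a slow set. Take $C$ and $\sigma$ from Lemma 3(a). Since $\sqrt{\epsilon^2-\tau^2}\ge\epsilon-\tau$, we have

$$0\le\beta_j(m)<\sigma\le\epsilon\le1 .$$

For $c\in C$ with $|c|=1$, write $e=\sum c_ie_i=u+v$, where

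$$u=\sum c_iu_i\perp\mathcal K,\qquad v=\sum c_i(e_i-u_i)\in\mathcal K .$$

The lemma gives $\|u\|\ge\sigma$. The terms of $v$ are mutually orthogonal, so

$$\|v\|^2=\sum c_i^2\big(\|e_i\|^2-\|u_i\|^2\big)\le1-\epsilon^2\le1-\sigma^2 .$$

Thus $e\ne0$ and

$$\frac{\mathrm{dist}(e,\mathcal K)^2}{\|e\|^2}=\frac{\|u\|^2}{\|u\|^2+\|v\|^2}\ge\sigma^2 .$$

The subspace $X=\{\sum c_ie_i:c\in C\}$ therefore has dimension $j$, and $K_m(AX)\subset\mathcal K$. By (2), $\beta_j(m)\ge\sigma$, a contradiction. □

With $k=j$, the proposition says that the $j$-th largest error at step $m$ is at most $\beta_j(m)+(1+\sqrt j)\tau$. With $k=2j-1$, the added term is less than $(1+\sqrt2)\tau$ for every $j$. The algorithm has no block dimension as a parameter, so these bounds hold for all $j$ at once. The exceptional systems may vary with $m$.

In particular, suppose that all but at most $s$ eigenvalues lie in $[\lambda_-,\lambda_+]$. By (3), all but at most $s$ systems satisfy

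$$\epsilon_i(m)\le\frac1{T_m(\gamma)}+\big(1+\sqrt{s+1}\big)\tau . \tag{5}$$

Saad's Proposition 1 concerns the projection alone. It involves the full condition number, the component of the new residual outside the old subspace, and a coefficient depending on that residual. Bound (5) covers the refinement as well and involves none of these. It also contains no angles or gaps. The exceptional eigenvalues may be multiple, arbitrarily close to zero, or, in the minimum residual case, negative.

## 4. Refining the error bound

Bound (5) allows one exceptional system for each outlying eigenvalue. This can be pessimistic, since in a single run a large outlier costs at most one step [2]. We now show that the systems must share the eigenvalues among themselves.

For a slow set, let $\Pi_i$ be the orthogonal projector onto

$$V_i=\{p(A)e_i:\deg p\le m\}=K_m(r_i)\oplus\mathrm{span}\{u_i\},$$

and put $\pi_{i\nu}=\|\Pi_i\phi_\nu\|^2$. Split $\phi_\nu=x'+x''$ with $x'\in\mathcal K$ and $x''\perp\mathcal K$. Lemma 3(b) gives

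$$\sum_{i=1}^k\pi_{i\nu}=\|x'\|^2+\sum_{i=1}^k\frac{\langle x'',u_i\rangle^2}{\|u_i\|^2}\le\omega:=\big(1+\sqrt k\,\tau/\epsilon\big)^2 . \tag{6}$$

**Proposition 5:** *Let $0<\lambda_-<\lambda_+$. Suppose that at most $s$ eigenvalues are below $\lambda_-$ and at most $\ell$ are above $\lambda_+$. Let $0\le d\le m$ and $k\ge1$ be integers such that*

$$\theta=\frac1k\Big(s+\frac\ell{d+1}\Big)<1 .$$

*Then all but at most $k-1$ systems satisfy*

$$\epsilon_i(m)\le\frac1{\sqrt{1-\theta}\;T_{m-d}(\gamma)}+\frac{\sqrt k\,\tau}{1-\sqrt\theta}. \tag{7}$$

**Proof:** The right side of (7) exceeds $\tau$. It is therefore enough to show that it bounds $\epsilon$ for every slow set of $k$ systems. By (6) and averaging, some member $i$ of such a set satisfies

$$\sum_{\lambda_\nu<\lambda_-}\pi_{i\nu}+\frac1{d+1}\sum_{\lambda_\nu>\lambda_+}\pi_{i\nu}\le\theta\omega . \tag{8}$$

No nonzero polynomial of degree at most $m$ annihilates $e_i$. Otherwise, since $A$ is nonsingular, we could divide it by a power of $\lambda$, normalize it at zero, and conclude that $u_i=0$.

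Let $t$ be the Chebyshev polynomial of degree $m-d$ for $[\lambda_-,\lambda_+]$, scaled so that $t(0)=1$, and put $h=t(A)e_i$. Then $W=\{q(A)h:\deg q\le d\}$ is a subspace of $V_i$ of dimension $d+1$. Let $Q$ be the spectral projector for the eigenvalues above $\lambda_+$. Summing $\|Qv\|^2$ over an orthonormal basis of $W$ shows that

$$\mu:=\min_{0\ne v\in W}\frac{\|Qv\|^2}{\|v\|^2}\le\frac1{d+1}\sum_{\lambda_\nu>\lambda_+}\pi_{i\nu}. \tag{9}$$

We claim that the minimum is attained at some $v=q(A)h$ for which all zeros of $q$ are real and exceed $\lambda_+$. If $\mu=1$, take $q=1$. If $\mu=0$, then $Qh$ has components for at most $d$ distinct eigenvalues, and we take these as the zeros.

Now let $0<\mu<1$. Put $w_\nu=(1-\mu)\langle h,\phi_\nu\rangle^2$ if $\lambda_\nu>\lambda_+$, and $w_\nu=-\mu\langle h,\phi_\nu\rangle^2$ otherwise. The form

$$F(f)=\sum_\nu w_\nu|f(\lambda_\nu)|^2$$

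is nonnegative on real polynomials of degree at most $d$, and hence on complex ones. It vanishes at a minimizing $q$, so by the Cauchy–Schwarz inequality $q$ is $F$-orthogonal to all these polynomials. If $q=(\lambda-\zeta)g$, orthogonality to $g$ gives

$$(\zeta-\lambda_+)F(g)=\sum_\nu w_\nu(\lambda_\nu-\lambda_+)|g(\lambda_\nu)|^2 .$$

Every term on the right is nonnegative, and at least one is positive because $Qq(A)h\neq0$. As $F(g)\ge0$, the zero $\zeta$ is real and exceeds $\lambda_+$. This proves the claim.

Normalize $q(0)=1$. Then $|q|\le1$ on $[\lambda_-,\lambda_+]$, and $v=(qt)(A)e_i$ satisfies $\|v\|\ge\|u_i\|\ge\epsilon$. Also $\langle v,\phi_\nu\rangle^2\le\pi_{i\nu}\|v\|^2$, because $v\in V_i$. Split $\|v\|^2$ over the three parts of the spectrum and use (8) and (9):

$$\|v\|^2\le T_{m-d}(\gamma)^{-2}+\theta\omega\|v\|^2 .$$

Multiplying by $\epsilon^2/\|v\|^2\le1$ yields

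$$\epsilon^2\le T_{m-d}(\gamma)^{-2}+\theta\big(\epsilon+\sqrt k\,\tau\big)^2 .$$

The first term $\epsilon_0$ on the right of (7) satisfies $\epsilon_0^2=T_{m-d}(\gamma)^{-2}+\theta\epsilon_0^2$. If $\epsilon>\epsilon_0$, the triangle inequality in the plane gives

$$\epsilon\le\epsilon_0+\sqrt\theta\,\big(\epsilon-\epsilon_0+\sqrt k\,\tau\big),$$

and the required bound follows. □

For $k>s$, the smallest $d$ with $\theta<1$ is $\lfloor\ell/(k-s)\rfloor$. The delay of $\ell$ steps in the classical bound is thus divided by $k-s$ for the $k$-th slowest system.

For a general spectrum we use a theorem of Kyng, Luh and Song [7, Theorem 1.4], which strengthens the Kadison–Singer theorem of Marcus, Spielman and Srivastava. It states the following. Let $\xi_t$ be finitely many independent real random variables of finite support, and let $a_t$ be vectors. Then some outcome satisfies, in operator norm,

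$$\Big\|\sum_t(\xi_t-\mathbb E\xi_t)\,a_ta_t^*\Big\|\le4\,\Big\|\sum_t\mathrm{Var}(\xi_t)\,(a_ta_t^*)^2\Big\|^{1/2}. \tag{10}$$

The use of such theorems to select sampling points for one subspace is known; see [8]. Here the selection is made for all the $V_i$ together. For a set $\Lambda$ of indices we write $E_m(\Lambda)$ for $E_m(\{\lambda_\nu:\nu\in\Lambda\})$.

**Proposition 6:** *Fix $m$, any $k$ systems, and $0<\delta<1$. There are sets $\Lambda_1,\dots,\Lambda_k\subset\{1,\dots,N\}$, with each index belonging to at most $288/\delta^2$ of them, such that*

$$\epsilon_i(m)\le\max\Big\{\sqrt{\frac{1+\delta}{1-\delta}}\;E_m(\Lambda_i),\ \ 3\sqrt k\,\tau\Big\},\qquad i=1,\dots,k. \tag{11}$$

**Proof:** Assign the empty set to each system with $\epsilon_i(m)\le3\sqrt k\,\tau$. The others, if any, form a slow set, for which (6) gives $\sum_i\pi_{i\nu}\le2$.

Form the external orthogonal sum of their spaces $V_i$ and of $\mathbb R^N$, whose coordinate vectors we call $f_\nu$. For each pair with $\pi_{i\nu}>0$, let $a_{i\nu}$ have component $\Pi_i\phi_\nu$ in $V_i$, component $\sqrt{\pi_{i\nu}}\,f_\nu$ in $\mathbb R^N$, and no others. Its squared norm is $2\pi_{i\nu}$. For a vector $z$ with components $x_i\in V_i$ and $y\in\mathbb R^N$,

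$$\Big(\sum_{i,\nu}\langle z,a_{i\nu}\rangle^2\Big)^{1/2}\le\Big(\sum_i\|x_i\|^2\Big)^{1/2}+\sqrt2\,|y|\le\sqrt3\,\|z\| .$$

Hence $\sum a_{i\nu}a_{i\nu}^*$ has norm at most 3.

Put $R=96/\delta^2$ and $p_{i\nu}=\min(1,R\pi_{i\nu})$. Independently for each pair, let $\xi_{i\nu}$ equal $1/p_{i\nu}$ with probability $p_{i\nu}$, and zero otherwise. Its mean is 1 and its variance is at most $1/(R\pi_{i\nu})$. The right side of (10) is therefore at most $4\sqrt{6/R}=\delta$. Fix an outcome satisfying (10), and set $\Lambda_i=\{\nu:\xi_{i\nu}\ne0\}$.

Testing (10) on $f_\nu$ gives $\sum_i\xi_{i\nu}\pi_{i\nu}\le2+\delta<3$. Each nonzero term is at least $1/R$, so $\nu$ belongs to at most $3R=288/\delta^2$ sets.

Testing it on $v\in V_i$ gives

$$(1-\delta)\|v\|^2\le\sum_{\nu\in\Lambda_i}\xi_{i\nu}\langle v,\phi_\nu\rangle^2\le(1+\delta)\|v\|^2 .$$

Let $p$ attain $E_m(\Lambda_i)$. Apply the left inequality to $p(A)e_i$ and the right one to $e_i$:

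$$(1-\delta)\,\epsilon_i(m)^2\le E_m(\Lambda_i)^2\sum_{\nu\in\Lambda_i}\xi_{i\nu}\langle e_i,\phi_\nu\rangle^2\le(1+\delta)\,E_m(\Lambda_i)^2 .\qquad\square$$

The classical minimax bound charges every system with the whole spectrum. In (11), each eigenvalue is charged to a number of systems bounded independently of $A$, $N$, $m$ and $k$. The following converse is a direct consequence of Greenbaum's sharpness result [6], whose short proof we include.

**Proposition 7:** *Given $m$ and disjoint nonempty index sets $\Lambda_1,\dots,\Lambda_k$, there are right-hand sides with $\|x^{(i)}\|=1$ such that, for every $i$,*

$$\mathrm{dist}\Big(x^{(i)},\ K_m(b^{(i)})+\sum_{l\ne i}K_N(b^{(l)})\Big)=E_m(\Lambda_i).$$

**Proof:** The function $\sum_{\nu\in\Lambda_i}w_\nu p(\lambda_\nu)^2$ is convex in $p$ and linear in the probability vector $w$. By the minimax theorem, there is a $w$ for which its minimum over $\deg p\le m$, $p(0)=1$, equals $E_m(\Lambda_i)^2$. Take $x^{(i)}=\sum_{\nu\in\Lambda_i}\sqrt{w_\nu}\,\phi_\nu$. The systems lie in mutually orthogonal invariant subspaces, so the terms with $l\ne i$ do not change the distance. □

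With zero guesses, this lower bound applies to any method, block or sequential, that uses $m$ Krylov vectors of a system and arbitrarily many of the others.

It also shows that (5) and (7) are sharp in the following sense. For $m+1$ distinct points with Lagrange polynomials $L_\nu$, interpolation gives $E_m=1/\sum_\nu|L_\nu(0)|$. Consider three types of groups of $m+1$ eigenvalues, with $m\ge1$.

- The Chebyshev extreme points of degree $m$ in $[\lambda_-,\lambda_+]$ give $E_m=1/T_m(\gamma)$.
- Any $m$ distinct points of that interval, together with a positive point tending to zero, give $E_m\to1$.
- For $d<m$, the extreme points of degree $m-d$, together with $M,2M,\dots,dM$, give $E_m\to1/T_{m-d}(\gamma)$ as $M\to\infty$.

Take a spectrum made of $s$ groups of the second type and arbitrarily many of the first. It shows that, for small $\tau$, neither the number $s$ of exceptions nor the term $1/T_m(\gamma)$ in (5) can be reduced. A spectrum with $s$ groups of the second type and $k-s$ of the third shows that the delay $d=\lfloor\ell/(k-s)\rfloor$ in (7) does occur when $d<m$.

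## 5. Practical considerations

**Storage.** Not every run has to be saved. Fix $m$ and a target $\epsilon>\tau$. Accept any system with $\epsilon_i(m)\le\epsilon$ after at most $m$ steps and store nothing for it. Complete the algorithm only for the other systems. These form a sequence to which Proposition 4 applies by itself, so at most $k-1$ runs are ever stored if the right side of (4) is at most $\epsilon$.

For example, suppose that $s$ eigenvalues lie outside $[\lambda_-,\lambda_+]$. Take $\tau=\epsilon/5$ and $m$ with $T_m(\gamma)\ge2/\epsilon$. However long the sequence is, at most $2s$ runs are stored, and every other system needs at most $m$ steps.

**Cost.** Proposition 4 describes convergence down to a multiple of $\tau$. It does not bound the steps spent between that level and $\tau$. A stopping rule removes this restriction without any knowledge of the spectrum.

Call one execution of stages 1–3 a *pass*, with $\rho_i=\|e_i\|$ and with $n_i$ the first step meeting the tolerance. Its *length* is $n_i$, taken as zero if $e_i=0$. Apply successive passes to each system, using the result of one as the guess for the next. The first pass is the *leader*. A later pass becomes the leader if it is more than twice as long as the current leader. Stop when the leader has been followed by two passes that did not replace it. The process ends because lengths are at most $N$.

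Let $m_j(\epsilon)$ be the least $m$ with $\beta_j(m)\le\epsilon$.

**Proposition 8:** *Let $0<\epsilon\le1/8$ and use the above rule with $\tau=2\epsilon$. The error of every system is reduced at least by the factor $\epsilon$. For every $j$, all but at most $2j-2$ systems use at most $16\,m_j(\epsilon)$ Lanczos steps each, all passes and doublings included.*

**Proof:** At least three passes are made, and $\tau^3\le\epsilon$. This proves the first assertion.

Let $L$ be the length of the final leader of a system. The lengths of its earlier leaders add up to at most $L$. Each of them is followed by at most one non-leader, which is at most twice as long. The final leader and its two successors contribute at most $5L$. The total length is thus at most $8L$, and the number of Lanczos steps is at most $16L$.

Suppose that $k=2j-1$ systems have $L>m=m_j(\epsilon)$. Let $e_1,\dots,e_k$ be the projected errors at the start of their final leaders, scaled to norm one. Let $Y_i$ be the stored subspace when the $i$-th of these systems is finished, and $Y_0=\{0\}$. Then $e_i\perp Y_{i-1}$. All corrections of the last three passes lie in $Y_i$, so $\mathrm{dist}(e_i,Y_i)\le\tau^3$. Lemma 3(a) provides a $j$-dimensional space of combinations $e=\sum c_ie_i$ with

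$$\|e\|^2\ge\big(\sqrt{1-\tau^6}-\sqrt2\,\tau^3\big)^2|c|^2\ge(1-3\tau^3)|c|^2 .$$

Regard each pass as a system of the sequence. Each of the $k$ leaders has relative error greater than $\tau$ at step $m$. By Proposition 2, the projection of $e$ onto $\mathcal K=\sum_iK_m(Ae_i)$ has squared norm at most $(1-\tau^2)|c|^2$. Since $\tau\le1/4$,

$$\frac{\mathrm{dist}(e,\mathcal K)^2}{\|e\|^2}\ge\frac{\tau^2-3\tau^3}{1-3\tau^3}>\frac{\tau^2}4=\epsilon^2 .$$

As in Proposition 4, this gives $\beta_j(m)>\epsilon$, a contradiction. □

In particular, any $2J$ systems together need at most $32\sum_{j=1}^Jm_j(\epsilon)$ Lanczos steps. Each step takes one product with $A$, and one more is needed for the residual of a nonzero initial guess. The projections need no further products, because the images of the stored vectors are known. They do require orthogonalization of the stored vectors, and they must be made onto the *sum* of the subspaces. Projecting onto the subspaces one after another can restore components already removed [1].

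**Limitations.** The comparison in Propositions 4 and 8 is with the worst-case guarantee (2), rather than with a block run on the original vectors $b^{(i)}$. For general spectra, Propositions 6 and 7 leave a gap between bounded overlap and disjointness, which we have not closed.

The stopping tests are directly computable in the minimum residual case. In the Galerkin case they involve the energy norm of the error. An upper estimate of that norm suffices in Sections 3 and 4, whereas the rules of this section use its exact value. Finally, rounding errors are not covered, and the experiments in [1] indicate that runs continued past convergence need reorthogonalization.
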